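# A Short Proof of the Finite Sample Guarantees for Switched Linear Systems of Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar, Rakhlin and Dahleh gave an algorithm that learns a mean square stable switched linear system of unknown order from noisy rollouts. Their main result states that its output is close to a balanced truncation of the true system, and it rests on an error rate for the infinite Hankel matrix. We give a short, self-contained proof of both statements, for the same algorithm under the same assumptions. The statistical part uses one decoupling identity and three scalar inequalities. The realization part uses the fact that the estimator is itself an exact Hankel matrix, so that its balanced state matrices are contractions. The proof needs no lower bound on the number of rollouts, and a single estimate covers both regimes of the original theorem.

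## 1 Introduction

A switched linear system (SLS) evolves according to

$$
x_{k+1}=A_{\theta_k}x_k+Bu_k+\eta_{k+1},\qquad y_k=Cx_k+w_k. \tag{1}
$$

The input $u_k\in\mathbb R^m$, the output $y_k\in\mathbb R^p$ and the switch $\theta_k\in\{1,\dots,s\}$ are observed. The state $x_k\in\mathbb R^n$, its dimension $n$ and the noises $\eta_k,w_k$ are not. The switches are i.i.d. with $\mathbb P(\theta_k=i)=p_i>0$.

Sarkar, Rakhlin and Dahleh [1] identify such a system in three steps. They run one regression for each switch sequence, let the data choose the size of a Hankel matrix, and factor that matrix by a singular value decomposition (SVD). Their Theorem 2 bounds the error of the Hankel matrix, and their Theorem 3 bounds the error of the resulting parameters. One obstacle in the analysis is already present for a scalar system.

**Example 1.** Let $s=1$, $A_1=a$ and $B=C=1$, with no noise. To learn $a$, one regresses $y_{k+2}$ on $u_k$. The residual is

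$$
y_{k+2}-au_k=u_{k+1}+a^2u_{k-1}+a^3u_{k-2}+\cdots .
$$

It contains both earlier and later regressors, so the summands in the regression error are dependent. However, it never contains its own regressor $u_k$.

This last property suffices to make the cross term in the regression error an average of conditionally Gaussian sums. A second obstacle is that the factorization divides by estimated singular values, which can be arbitrarily small. We will see that the Hankel structure keeps the quotient bounded.

### 1.1 Related Work

The only earlier proof of these two theorems that we know of is the one in [1]. It combines sample covariance concentration, the Hanson–Wright inequality, a self-normalized martingale bound and a probabilistic estimate of the rollout length. It then imports a Wedin-type perturbation theorem from [2], which groups singular values according to the noise level.

Rácz, Petreczky and Daróczy [3] study a different algorithm for SLS, with one trajectory, bounded signals and known order. For time invariant systems, the robustness of SVD-based realization is analyzed in [4, 5, 6]. Those results concern the full-order model and require a Hankel error that is small compared with the least nonzero singular value.

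Several ideas below are borrowed. The comparison argument for model selection is Lepskii's [7], which reached [1] through Goldenshluger [8], and we use it as [1] does. Decoupling by a random subset goes back to Bourgain and Tzafriri [9]; see also [10, Section 6.1]. Our singular vector estimate follows the residual argument of Yu, Wang and Samworth [11], applied to a symmetric dilation as in [12]. The contraction property of balanced realizations is due, for $s=1$, to Pernebo and Silverman [13]. Our contribution is the way these ideas are combined, in particular the use of the contraction property for the noisy estimator.

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Infinite matrices act on square summable sequences.

For a switch sequence $v=(i_1,\dots,i_l)$ of length $|v|=l$, put

$$
A_v=A_{i_1}\cdots A_{i_l},\qquad p_v=p_{i_1}\cdots p_{i_l},\qquad \Theta_v=CA_vB,\qquad h_v=\sqrt{p_v}\,\Theta_v .
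$$

The empty sequence has $A_v=I$ and $p_v=1$, and it is always listed first. Concatenation is written $vv'$. The number of sequences of length at most $d$ is $s_d=1+s+\dots+s^d$, and $s_d\le(d+1)s^d\le(2s)^d$.

**Definition 1.** The *Hankel matrix* of a family $(g_v)$ of $p\times m$ matrices is the infinite block matrix $H=[g_{vv'}]_{v,v'}$. Its $i$-th *shift* is $H_i=[g_{viv'}]_{v,v'}$. Its truncation $H^{(d)}$ is the Hankel matrix of the family $(g_v\mathbf 1_{|v|\le d})$.

A sequence $v$ can be split in $|v|+1$ ways, so

$$
\|H\|_F^2=\sum_v(|v|+1)\|g_v\|_F^2. \tag{2}
$$

Let $\mathcal H$ be the Hankel matrix of $(h_v)$, which is $\mathcal H^{(\infty)}$ in [1]. Its blocks factor through $\mathbb R^n$, so it has rank $\nu\le n$.

**Definition 2.** The SLS is *mean square stable* if the spectral radius $\rho$ of $\mathcal A=\sum_ip_iA_i\otimes A_i$ is less than $1$.

We take $0<\rho<1$, so that the exponent of [1],

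$$
\Delta_s=\frac{\log(1/\rho)}{\log(s/\rho)}\in(0,1],
$$

is defined. Let $\kappa\le n^2$ be the largest size of a Jordan block of $\mathcal A$ whose eigenvalue has modulus $\rho$. The Jordan form gives a constant $c_0$ with

$$
\sum_{|v|=l}\|h_v\|_F^2=\operatorname{vec}(C^\top C)^\top\mathcal A^l\operatorname{vec}(BB^\top)\le c_0(l+1)^{\kappa-1}\rho^l .
$$

Throughout, $K$ is a constant that may change from line to line. It depends only on $m,p,s,\rho,\kappa,c_0,\min_ip_i$ and the bound $\beta$ in Assumption 2 below. By (2),

$$
\|\mathcal H\|_F\le K,\qquad \|\mathcal H-\mathcal H^{(d)}\|_F^2\le Kd^\kappa\rho^d\quad(d\ge1). \tag{3}
$$

We denote the singular values of $\mathcal H$ by $\sigma_1\ge\dots\ge\sigma_\nu>\sigma_{\nu+1}=0$.

**Definition 3.** Let $H=U\Sigma V^\top$ be an SVD of a bounded Hankel matrix of finite rank, where $\Sigma$ lists the positive singular values in decreasing order. The *balanced factors* of $H$ are

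$$
O=U\Sigma^{1/2},\qquad R=V\Sigma^{1/2},\qquad F_i=\Sigma^{-1/2}U^\top H_iV\Sigma^{-1/2}.
$$

Let $F_i^{(r)}$ be the leading $r\times r$ block of $F_i$. For $H=\mathcal H$ and $r\le\nu$, the *balanced truncation of order $r$* is

$$
C^{(r)}=O_{1:p,\,1:r},\qquad B^{(r)}=(R_{1:m,\,1:r})^\top,\qquad A_i^{(r)}=p_i^{-1/2}F_i^{(r)} .
$$

**Remark 1.** The shift $\mathcal H_i$ carries a factor $\sqrt{p_i}$, which $p_i^{-1/2}$ removes. This is the normalization of Algorithm 4 in [1]; Definition 3 there prints the reciprocal. Truncation by total length is the version used in Algorithm 2 and in the proofs of [1].

**Definition 4.** A centered random vector $X$ is *subgaussian with parameter $b$* if $\|\langle X,e\rangle\|_{L^q}\le b\sqrt q$ for all unit vectors $e$ and all $q\ge1$.

We write $N_S$ for the number of rollouts and $\delta\in(0,1)$ for the error probability, and we set $\lambda=\log(3s/\delta)>1$. The notation $f=\widetilde{\mathcal O}(g)$ means $f\le Kg\log^K(3N_S/\delta)$. The proofs in [1] also absorb system constants and such logarithms into $\widetilde{\mathcal O}$.

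## 3 Contributions

We prove Theorems 2 and 3 of [1], under the same numbers, without using any result from [1] or [2]. The argument is simpler in three places.

- **Regression.** A decoupling identity treats input cross terms, process noise and output noise together. It replaces the Hanson–Wright and self-normalized bounds. A scalar $\chi^2$ bound replaces covariance concentration.
- **Rollout length.** By the pigeonhole principle, the experiment can stop before length $d$ only when the error bound at length $d$ is trivial. This removes the probabilistic study of the rollout length, and with it the hypothesis on $N_S$.
- **Realization.** We prove a deterministic bound with absolute constants that holds for a Hankel error of any size. There is no grouping of singular values by noise level, and no distinction between large and small $\sigma_r$.

## 4 Problem Formulation and Discussion

### 4.1 Data Generation

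We observe $N_S$ independent rollouts of a mean square stable SLS. A superscript $(t)$ marks rollout $t$. The assumptions are those of [1].

**Assumption 1.** Each rollout starts at $x_0=0$. The inputs are i.i.d. $\mathcal N(0,I)$. The pairs $(\eta_k,w_k)$ are i.i.d., and each member is subgaussian with parameter $1$. The input, noise and switch processes are independent.

**Assumption 2.** The algorithm is given $s$ and a number $\beta>0$ such that $\|CA_vB\|_F\le\beta$ and $\|CA_v\|_F\le\beta$ for all $v$. Also, $\|A_i\|\le\gamma$ for all $i$.

Solving (1) gives

$$
y_k=w_k+\sum_{j=0}^{k-1}CA_{\theta_{k-1}}\cdots A_{\theta_{j+1}}(Bu_j+\eta_{j+1}). \tag{4}
$$

### 4.2 The Rollout Length

Algorithm 1 of [1] continues the experiment while some switch sequence remains frequent. Its output $N$, called $N_{up}$ there, is the least $l\in\{1,\dots,N_S-1\}$ such that every value of $(\theta_{l+1},\dots,\theta_1)$ occurs in fewer than $2(m+\log(2s_{l+1}/\delta))$ rollouts. We keep at least one step, and we set $N=N_S$ if there is no such $l$. In particular, $N$ depends only on the switches.

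**Proposition 1.** *If $d>N$, then $N_S\le Kd\lambda s_d$.*

This holds for every outcome of the switches. The proof is in Section C.1.

## 5 Algorithmic Details

We recall the three steps of the algorithm of [1] and state a guarantee after each.

### 5.1 Hankel Submatrix Estimation

For $l=|v|\le N$, the occurrences of $v$ form the set

$$
\mathcal N_v=\{(t,k):0\le k\le N-l,\ (\theta^{(t)}_{k+l},\dots,\theta^{(t)}_{k+1})=v\}.
$$

Let $N_v=|\mathcal N_v|$ and $\widehat p_v=N_v/(N_S(N-l+1))$. If $N_v\ge\tau:=2(m+N\log(2s/\delta))$, put

$$
\widehat\Theta_v=\arg\min_\Theta\sum_{(t,k)\in\mathcal N_v}\big\|y^{(t)}_{k+l+1}-\Theta u^{(t)}_k\big\|^2 .
$$

Otherwise put $\widehat\Theta_v=0$. Set $\widehat h_v=\sqrt{\widehat p_v}\,\widehat\Theta_v$ for $|v|\le N$, and $\widehat h_v=0$ for $|v|>N$. Let $\widehat{\mathcal H}^{(d)}$ be the Hankel matrix of $(\widehat h_v\mathbf 1_{|v|\le d})$.

**Proposition 2.** *Let $q_l=\log(10N_S(2s)^{l+1}/\delta)$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for every $v$ with $l=|v|\le N$,*

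$$
\big(\sqrt{\widehat p_v}-\sqrt{p_v}\big)^2\le\frac{q_l}{N_S},\qquad 
\|\widehat h_v-h_v\|_F^2\le\frac{K(l+1)q_l^2}{N_S}.
$$

The proof is in Section C.2. Everything after this proposition is deterministic. Summing over sequences gives the following bound, proved in Section C.3.

**Theorem 1.** *On $\mathcal E$, for every $d\ge1$,*

$$
\|\widehat{\mathcal H}^{(d)}-\mathcal H^{(d)}\|_F^2\le \frac{Kd^2q_d^2s_d}{N_S}.
$$

This intermediate bound replaces Theorem 1 of [1]. The numerical constant printed there will not be needed.

### 5.2 Model Selection

The threshold and the selection rule of [1] are

$$
\alpha(d)=\sqrt{\frac{2d^3s_d}{N_S}}\,\big(d\lambda+p\log(5\beta d)+m\big),
$$

$$
\widehat N=\min\Big\{l\ge1:\ \|\widehat{\mathcal H}^{(d)}-\widehat{\mathcal H}^{(l)}\|_F\le\beta\big(\alpha(d)+2\alpha(l)\big)\ \text{ for all } l<d\le N\Big\}. \tag{5}
$$

Note that $\widehat N\le N$.

**Theorem 2.** *For every $N_S\ge1$, on $\mathcal E$ and hence with probability at least $1-\delta$,*

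$$
\|\widehat{\mathcal H}^{(\widehat N)}-\mathcal H\|_F^2\le K\lambda^2\log^{\kappa+6}(2N_S)\,N_S^{-\Delta_s}=\widetilde{\mathcal O}\big(N_S^{-\Delta_s}\big).
$$

The proof, in Section C.4, compares $\widehat N$ with a deterministic length at which $s^d/N_S$ and $\rho^d$ are roughly equal. Both are then about $N_S^{-\Delta_s}$.

### 5.3 Parameter Estimation

Let $\widehat d$ be the rank of $\widehat{\mathcal H}^{(\widehat N)}$. For $r\le\widehat d$, the estimates $\widehat C^{(r)},\widehat A_i^{(r)},\widehat B^{(r)}$ are given by Definition 3, with $\widehat{\mathcal H}^{(\widehat N)}$ and $\widehat p_i$ in place of $\mathcal H$ and $p_i$. If mode $i$ was never seen, we read $\widehat p_i^{-1/2}$ as $0$.

For a positive singular value $\sigma$ of $\mathcal H$, let $\zeta(\sigma)$ be its distance to the nearest different singular value, counting $0$ as one. Thus $\zeta(\sigma)\le\sigma$. Summing over the distinct positive singular values, define

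$$
\Gamma=\Big(\sum_\sigma\frac{\sigma}{\zeta(\sigma)^2}\Big)^{1/2}.
$$

**Theorem 3.** *For every $N_S\ge1$, with probability at least $1-\delta$, there is an SVD of $\mathcal H$ whose balanced truncations satisfy, for all $r\le\min(\widehat d,\nu)$ and all $i$,*

$$
\max\big(\|\widehat C^{(r)}-C^{(r)}\|,\ \|\widehat B^{(r)}-B^{(r)}\|\big)=\widetilde{\mathcal O}\big(\Gamma N_S^{-\Delta_s/2}\big),
$$

$$
\|\widehat A_i^{(r)}-A_i^{(r)}\|=\widetilde{\mathcal O}\Big(\frac{\Gamma N_S^{-\Delta_s/2}}{\sqrt{\sigma_r}}\Big).
$$

*If the SVD is prescribed in advance and $\sigma_r>\sigma_{r+1}$, the same bounds hold with $(C^{(r)}Q,\ Q^\top A_i^{(r)}Q,\ Q^\top B^{(r)})$ as the target, for some orthogonal $Q$.*

The proof is in Section C.5. To compare with [1], put $\varepsilon=N_S^{-\Delta_s/2}$. Theorem 3 there gives $\widetilde{\mathcal O}(\Gamma_0\varepsilon/\sqrt{\sigma_r}\vee e_r)$ for $B$ and $C$, and $\widetilde{\mathcal O}(\gamma\Gamma_0\varepsilon/\sqrt{\sigma_r}\vee e_r)$ for $A_i$. Here $e_r=r\varepsilon$ in its case (a) and $e_r=\sqrt{r\varepsilon}$ in its case (b).

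The quantity $\Gamma_0$ is a supremum over groupings of the singular values, and $\Gamma$ is its term $\Gamma(\Sigma,0)$, so $\Gamma\le\Gamma_0$. Also $\sigma_r\le K$ and $\gamma^2\ge\|\mathcal A\|\ge\rho$. Hence Theorem 3 implies both cases, without the term $e_r$. For $r>\nu$ the bounds of [1] are infinite.

**Remark 2.** When $\sigma_r=\sigma_{r+1}$, the orthogonal change of basis must be made before truncating, as it is in our statement. This reading is also forced in [1]. For example, take $s=1$, $A_1=\frac12I_2$ and $B=C=I_2$. Every unit vector in $\mathbb R^2$ equals $C^{(1)}$ for some SVD, and no estimate is close to all of them up to sign.

## 6 Discussion

Randomness enters the proof only through Proposition 2, and stability enters only through (3). The realization bound, Proposition 5 below, applies to any estimator that is an exact Hankel matrix of finite rank. A better estimate of the blocks $h_v$ would therefore give better parameter estimates with no further work. We have not tried to optimize the logarithmic factors, and we make no claim that the exponent $\Delta_s$ is optimal.

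## References

[1] T. Sarkar, A. Rakhlin and M. Dahleh, "Data driven estimation of stochastic switched linear systems of unknown order," arXiv:1909.04617, 2019.

[2] T. Sarkar, A. Rakhlin and M. Dahleh, "Finite time LTI system identification," *J. Mach. Learn. Res.*, vol. 22, 2021. arXiv:1902.01848.

[3] D. Rácz, M. Petreczky and B. Daróczy, "A finite-sample bound for identifying partially observed linear switched systems from a single trajectory," arXiv:2503.13766, 2025.

[4] S. Oymak and N. Ozay, "Non-asymptotic identification of LTI systems from a single trajectory," *American Control Conference*, 2019.

[5] A. Tsiamis and G. J. Pappas, "Finite sample analysis of stochastic system identification," arXiv:1903.09122, 2019.

[6] B. Djehiche and O. Mazhar, "Efficient learning of hidden state LTI state space models of unknown order," arXiv:2202.01625, 2022.

[7] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

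[8] A. Goldenshluger, "Nonparametric estimation of transfer functions: rates of convergence and adaptation," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[9] J. Bourgain and L. Tzafriri, "Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis," *Israel J. Math.*, vol. 57, 1987.

[10] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[11] Y. Yu, T. Wang and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, 2015.

[12] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht, "Low-rank solutions of linear matrix equations via Procrustes flow," *ICML*, 2016.

[13] L. Pernebo and L. M. Silverman, "Model reduction via balanced state space representations," *IEEE Trans. Automat. Control*, vol. 27, 1982.

[14] M. Okamoto, "Some inequalities relating to the partial sum of binomial probabilities," *Ann. Inst. Statist. Math.*, vol. 10, 1959.

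## Appendix A. Probabilistic Inequalities

**Proposition 3.**

(a) *If $X$ is binomial with $f$ trials and success probability $\pi$, then for $q>0$,*

$$
\mathbb P\big((\sqrt{X/f}-\sqrt\pi)^2>q/f\big)\le2e^{-q}.
$$

(b) *If $X$ has the $\chi^2$ law with $f$ degrees of freedom, then $\mathbb P(X\le e^{-3}f)\le e^{-f}$.*

(c) *A sum of $f$ independent real subgaussian variables with parameter $b$ is subgaussian with parameter $cb\sqrt f$, where $c$ is an absolute constant.*

Part (a) is due to Okamoto [14]. It is Chernoff's bound combined with the inequality $\mathrm{KL}(a\,\|\,\pi)\ge(\sqrt a-\sqrt\pi)^2$ for Bernoulli laws. Part (b) is Markov's inequality for $e^{-tX}$ with $t=e^3/2$, using $\mathbb Ee^{-tX}=(1+2t)^{-f/2}$. Part (c) is [10, Propositions 2.5.2 and 2.6.1].

## Appendix B. Two Results on Balanced Realizations

On sequences of vectors indexed by switch sequences, define $(S_ix)_v=x_{vi}$ and $(T_ix)_v=x_{iv}$. These maps select coordinates, so their norms are at most $1$. Every bounded Hankel matrix satisfies

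$$
H_i=S_iH=HT_i^\top. \tag{6}
$$

**Proposition 4.** *The balanced factors of any bounded Hankel matrix of finite rank satisfy $S_iO=OF_i$ and $\|F_i\|\le1$.*

*Proof.* By (6), the range of $H_i$ lies in that of $U$. Hence

$$
OF_i=UU^\top H_iV\Sigma^{-1/2}=S_iHV\Sigma^{-1/2}=S_iO .
$$

The two expressions in (6) also give

$$
\Sigma^{1/2}F_i\Sigma^{-1/2}=U^\top S_iU,\qquad \Sigma^{1/2}F_i^\top\Sigma^{-1/2}=V^\top T_iV .
$$

So $F_i^\top F_i$ is similar to a product of two contractions. Its spectral radius, which equals $\|F_i\|^2$, is therefore at most $1$. ∎

**Proposition 5.** *Let $\widehat H$ be a bounded Hankel matrix of finite rank with a given SVD, and let $\epsilon=\|\widehat H-\mathcal H\|$. Let $\widehat O,\widehat R$ be its balanced factors, cut or padded with zeros to $\nu$ columns. Then $\mathcal H$ has an SVD for which*

$$
\|\widehat O-O\|\le6\Gamma\epsilon,\qquad\|\widehat R-R\|\le6\Gamma\epsilon,\qquad
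\|\widehat F_i^{(r)}-F_i^{(r)}\|\le\frac{24\,\Gamma\epsilon}{\sqrt{\sigma_r}}
$$

*for all $i$ and all $r\le\min(\operatorname{rank}\widehat H,\nu)$.*

*Proof.* **The factors $O$ and $R$.** If $\widehat H$ has rank below $\nu$, extend its SVD by orthonormal null vectors, with singular values $\widehat\sigma_j=0$. Let

$$
D=\begin{bmatrix}0&\mathcal H\\ \mathcal H^\top&0\end{bmatrix},
$$

and define $\widehat D$ from $\widehat H$ in the same way. Fix a positive singular value $\sigma$ of $\mathcal H$, and let $\mathcal I=\{j:\sigma_j=\sigma\}$ and $\zeta=\zeta(\sigma)$.

Let $P$ be the orthogonal projection onto the $\sigma$-eigenspace of $D$. The orthonormal bases of this space are exactly the matrices $\frac1{\sqrt2}\left[\begin{smallmatrix}U_{\mathcal I}\\V_{\mathcal I}\end{smallmatrix}\right]$ formed from the columns $\mathcal I$ of an SVD of $\mathcal H$. The rest of the spectrum of $D$ is at distance at least $\zeta$ from $\sigma$.

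Put $\widehat Z=\frac1{\sqrt2}\left[\begin{smallmatrix}\widehat U_{\mathcal I}\\ \widehat V_{\mathcal I}\end{smallmatrix}\right]$ and $\widehat\Lambda=\operatorname{diag}(\widehat\sigma_j)_{j\in\mathcal I}$. Since $\widehat D\widehat Z=\widehat Z\widehat\Lambda$,

$$
(D-\sigma I)\widehat Z=(D-\widehat D)\widehat Z+\widehat Z(\widehat\Lambda-\sigma I).
$$

Weyl's inequality $|\widehat\sigma_j-\sigma_j|\le\epsilon$ bounds the norm of the right side by $2\epsilon$. Thus $\|(I-P)\widehat Z\|\le2\epsilon/\zeta$.

Take a polar decomposition $P\widehat Z=ZY$, where $Z$ is an orthonormal basis of the eigenspace and $0\preceq Y\preceq I$. Then $Z^\top\widehat Z=Y$, so

$$
(\widehat Z-Z)^\top(\widehat Z-Z)=2(I-Y)\preceq2(I-Y^2)=2\widehat Z^\top(I-P)\widehat Z .
$$

Hence $\|\widehat Z-Z\|\le2\sqrt2\,\epsilon/\zeta$. Using $|\sqrt{\widehat\sigma_j}-\sqrt\sigma|\le\epsilon/\sqrt\sigma$ for $j\in\mathcal I$, and $\zeta\le\sigma$, we obtain

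$$
\sqrt2\,\big\|\widehat Z\widehat\Lambda^{1/2}-\sqrt\sigma Z\big\|\le\frac{4\epsilon\sqrt\sigma}{\zeta}+\frac{\sqrt2\,\epsilon}{\sqrt\sigma}\le\frac{6\epsilon\sqrt\sigma}{\zeta}.
$$

The bases $Z$, one for each $\sigma$, define an SVD of $\mathcal H$. For this SVD, the left side is the norm of the columns $\mathcal I$ of $\left[\begin{smallmatrix}\widehat O-O\\ \widehat R-R\end{smallmatrix}\right]$. The squared norm of a matrix is at most the sum of the squared norms of its column blocks. This gives the first two bounds.

**The matrices $F_i$.** Let $X=\widehat O-O$, let $\Pi$ consist of the first $r$ columns of $I_\nu$, and let $L$ consist of the rows $\widehat\sigma_j^{-1/2}\widehat U_j^\top$ for $j\le r$. Then $L\widehat O=\Pi^\top$, and (6) gives $LS_i\widehat O\Pi=\widehat F_i^{(r)}$. Since $S_iO=OF_i$,

$$
\widehat F_i^{(r)}-F_i^{(r)}=L(S_i\widehat O-\widehat OF_i)\Pi=L(S_iX-XF_i)\Pi .
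$$

Call the norm of this matrix $\xi$. As $\|L\|=\widehat\sigma_r^{-1/2}$ and $\|F_i\|\le1$, we have $\sqrt{\widehat\sigma_r}\,\xi\le2\|X\|$. Proposition 4, applied to both $\mathcal H$ and $\widehat H$, also gives $\xi\le2$. Finally, $\sqrt{\sigma_r}$ and $\sqrt{\widehat\sigma_r}$ are the lengths of the $r$-th columns of $O$ and $\widehat O$, so they differ by at most $\|X\|$. Therefore

$$
\sqrt{\sigma_r}\,\xi\le\sqrt{\widehat\sigma_r}\,\xi+\|X\|\,\xi\le4\|X\|\le24\,\Gamma\epsilon. \qquad ∎
$$

## Appendix C. Proofs of the Main Statements

### C.1 Proof of Proposition 1

If $N=N_S$, then $N_S<d$. Otherwise, sort the rollouts by their first $N+1$ switches. There are $s^{N+1}\le s_d$ classes. Each has fewer than $2(m+\log(2s_d/\delta))\le Kd\lambda$ members. ∎

### C.2 Proof of Proposition 2

Fix $v$, and write $l=|v|$ and $q=q_l\ge2$.

**Frequencies.** Regard the switches as defined for all times. For $0\le k\le N_S$, let $\widehat p_{v,k}$ be the fraction of rollouts with $(\theta_{k+l},\dots,\theta_{k+1})=v$. By Proposition 3(a), outside an event of probability $4N_Se^{-q}$, all the numbers $\sqrt{\widehat p_{v,k}}$ lie within $\sqrt{q/N_S}$ of $\sqrt{p_v}$. Whatever the value of $N\ge l$, the estimate $\widehat p_v$ is an average of some of the $\widehat p_{v,k}$. So $\sqrt{\widehat p_v}$ lies in the same interval, which is the first claim.

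From now on, condition on the switches. This fixes $N$ and $\mathcal N_v$, and leaves the law of the inputs and noises unchanged. Suppose that $l\le N$ and $N_v\ge\tau$. Then $\widehat\Theta_v-\Theta_v=EW^{-1}$, where

$$
W=\sum_{(t,k)\in\mathcal N_v}u_k^{(t)}u_k^{(t)\top},\qquad
E=\sum_{(t,k)\in\mathcal N_v}\big(y^{(t)}_{k+l+1}-\Theta_vu_k^{(t)}\big)u_k^{(t)\top}.
$$

**The matrix $W$.** This is the Gram matrix of $m$ independent standard Gaussian vectors in $\mathbb R^{N_v}$. The number $1/(W^{-1})_{jj}$ is the squared distance from the $j$-th vector to the span of the others. It therefore has the $\chi^2$ law with $N_v-m+1\ge N_v/2$ degrees of freedom. By Proposition 3(b),

$$
\|W^{-1}\|\le\operatorname{tr}W^{-1}\le 2e^3m/N_v, \tag{7}
$$

except with probability at most $me^{-\tau/2}\le\frac\delta2(2s)^{-N}$.

**The matrix $E$.** Let $J$ be a uniformly random subset of $\{0,\dots,N\}$. In every rollout, replace $u_k$ by $0$ for $k\in J$ and by $2u_k$ for $k\notin J$. Keep the switches and noises, and call the resulting outputs $y^J$.

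Given $k\in J$, every other input keeps its original value on average over $J$. So for $(t,k)\in\mathcal N_v$, equation (4) shows that the average of $y^{J,(t)}_{k+l+1}$ given $k\in J$ is $y^{(t)}_{k+l+1}-\Theta_vu_k^{(t)}$. Since $k\in J$ has probability $1/2$,

$$
E=2\,\mathbb E_J\,E^J,\qquad E^J=\sum_{(t,k)\in\mathcal N_v,\ k\in J}y^{J,(t)}_{k+l+1}\,u_k^{(t)\top}. \tag{8}
$$

Fix $J$. By (4), each coordinate of each output in (8) is a sum of at most $2N+2$ independent subgaussian variables with parameter $2\beta+1$. Here we count the two noises with the same time index as one term. By Proposition 3(c), this coordinate has squared $L^q$ norm at most $KqN$.

The outputs $y^J$ are independent of the inputs at times in $J$. Given $y^J$, each entry of $E^J$ is therefore a centered Gaussian variable, whose variance is a sum of at most $N_v$ squared output coordinates. A standard Gaussian has $L^q$ norm at most $\sqrt q$. The triangle inequality in $L^{q/2}$ now gives

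$$
\|E^J_{ab}\|_{L^q}^2\le q\cdot N_v\cdot KqN .
$$

Sum the $L^q$ norms over the $pm$ entries and average over $J$. This shows that $\|E\|_F$ has $L^q$ norm at most $Kq\sqrt{NN_v}$. By Markov's inequality,

$$
\|E\|_F\le Kq\sqrt{NN_v}, \tag{9}
$$

except with probability at most $e^{-q}$.

**Conclusion.** Bounds (7) and (9) give

$$
N_v\|\widehat\Theta_v-\Theta_v\|_F^2\le Kq^2N .
$$

This also holds when $N_v<\tau$, because the left side is then at most $\tau\beta^2$. Since $N\le(l+1)(N-l+1)$, in both cases

$$
\widehat p_v\|\widehat\Theta_v-\Theta_v\|_F^2\le K(l+1)q^2/N_S .
$$

The second claim follows from this, the first claim, and

$$
\widehat h_v-h_v=\sqrt{\widehat p_v}\,(\widehat\Theta_v-\Theta_v)+\big(\sqrt{\widehat p_v}-\sqrt{p_v}\big)\Theta_v .
$$

Given the switches, (7) is needed for at most $(2s)^N$ sequences, so its total failure probability is at most $\delta/2$. The frequency bounds and (9) together fail with probability at most $\sum_{l\ge0}5N_Ss^le^{-q_l}\le\delta/2$. ∎

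### C.3 Proof of Theorem 1

By (2) and Proposition 2, the sequences of length at most $\min(d,N)$ contribute at most $Kd^2q_d^2s_d/N_S$. If $d>N$, the remaining sequences contribute at most $\|\mathcal H\|_F^2\le K$. By Proposition 1, this is at most $Kd\lambda s_d/N_S$, and $\lambda\le q_d$. ∎

### C.4 Proof of Theorem 2

Let $d_0$ be a positive integer to be chosen. Let $d_*$ be the least $d\ge d_0$ with

$$
N_S\,d^\kappa\le(s/\rho)^d .
$$

For $d\ge d_*$ we have $\log N_S\le d\log(s/\rho)$, and so $q_d\le Kd\lambda$. Theorem 1 and (3) then give

$$
\|\widehat{\mathcal H}^{(d)}-\mathcal H^{(d)}\|_F^2\le\frac{Kd^4\lambda^2s_d}{N_S},\qquad
\|\mathcal H-\mathcal H^{(d_*)}\|_F^2\le\frac{Ks^{d_*}}{N_S},
$$

with $K$ independent of $d_0$. On the other hand, $\alpha(d)^2\ge d^5\lambda^2s_d/N_S$ for $d\ge1/\beta$. Choose $d_0=\lceil\max(K/\beta^2,1/\beta)\rceil$. The extra factor $d$ then absorbs the constant, and

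$$
\|\widehat{\mathcal H}^{(d)}-\mathcal H^{(d)}\|_F\le\beta\alpha(d)\quad(d\ge d_*),\qquad
\|\mathcal H-\mathcal H^{(d_*)}\|_F\le\beta\alpha(d_*). \tag{10}
$$

For $d>d_*$ we have $\|\mathcal H^{(d)}-\mathcal H^{(d_*)}\|_F\le\|\mathcal H-\mathcal H^{(d_*)}\|_F$. By (10) and the triangle inequality, $l=d_*$ passes every test in (5). Thus $\widehat N\le\min(d_*,N)$.

Now $\widehat{\mathcal H}^{(d_*)}=\widehat{\mathcal H}^{(\min(d_*,N))}$, and $\alpha(l)\le\alpha(d_*)$ for $l\le d_*$. So (5) gives $\|\widehat{\mathcal H}^{(\widehat N)}-\widehat{\mathcal H}^{(d_*)}\|_F\le3\beta\alpha(d_*)$. Together with (10),

$$
\|\widehat{\mathcal H}^{(\widehat N)}-\mathcal H\|_F\le5\beta\alpha(d_*).
$$

It remains to bound $\alpha(d_*)$. By the minimality of $d_*$,

$$
d_*\le K\log(2N_S),\qquad (s/\rho)^{d_*}\le KN_Sd_*^\kappa .
$$

Since $s=(s/\rho)^{1-\Delta_s}$, we get $s^{d_*}\le Kd_*^\kappa N_S^{1-\Delta_s}$. Hence

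$$
\alpha(d_*)^2\le\frac{K\lambda^2d_*^6s^{d_*}}{N_S}\le K\lambda^2\log^{\kappa+6}(2N_S)\,N_S^{-\Delta_s}. \qquad ∎
$$

### C.5 Proof of Theorem 3

Work on $\mathcal E$ and apply Proposition 5 to $\widehat H=\widehat{\mathcal H}^{(\widehat N)}$. Theorem 2 gives $\epsilon=\widetilde{\mathcal O}(N_S^{-\Delta_s/2})$. The errors in $C^{(r)}$ and $(B^{(r)})^\top$ are submatrices of $\widehat O-O$ and $\widehat R-R$, so the first bound follows.

Since $\|\widehat F_i^{(r)}\|\le1$,

$$
\|\widehat A_i^{(r)}-A_i^{(r)}\|\le\frac{24\,\Gamma\epsilon}{\sqrt{p_i\sigma_r}}+\big|\widehat p_i^{-1/2}-p_i^{-1/2}\big| .
$$

Let $z=\sqrt{q_1/N_S}$. If $z\le\sqrt{p_i}/2$, the last term is at most $2z/p_i$ by Proposition 2. Otherwise $N_S\le Kq_1$. A nonzero $\widehat p_i$ is at least $N_S^{-2}$, so the last term is then at most $N_S+p_i^{-1/2}\le Kq_1z$. In both cases it is $\widetilde{\mathcal O}(N_S^{-1/2})$. The second bound follows, because $\Delta_s\le1$ and $\Gamma/\sqrt{\sigma_r}\ge1/\sigma_1\ge1/K$.

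Finally, any two SVDs of $\mathcal H$ are related by $(U,V)\mapsto(UQ_0,VQ_0)$, where $Q_0$ is orthogonal and commutes with $\Sigma$. If $\sigma_r>\sigma_{r+1}$, then $Q_0$ is block diagonal with an orthogonal leading $r\times r$ block $Q$. This change sends the prescribed truncation to $(C^{(r)}Q,\ Q^\top A_i^{(r)}Q,\ Q^\top B^{(r)})$, which proves the last assertion. ∎
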